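\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,booktabs,float}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\medskip}
\journal{ }

\begin{document}
\begin{frontmatter}
\title{Overshooting accelerates greedy coordinate descent on coherent columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy coordinate descent needs order $\sigma^{-2}$ steps in the worst case to halve the error of a least-squares problem, where $\sigma$ is a Hoffman-like constant. The known bounds only get worse under over-relaxation. We prove that, if the normalized columns have pairwise inner products of modulus at least $1-\eps$, the same selection rule with a constant relaxation parameter needs $O(\sigma^{-1}+\eps\sigma^{-2})$ steps. This order cannot be improved by any descent method that changes one coordinate per step. As $\eps/\sigma\to0$ we determine the exact worst-case convergence curve. It is the same for all matrices, and its rate jumps by a factor of two at the parameter $2-4\sigma$. The same mechanism is present in the two-step Gauss-Seidel method. For that method we obtain a rate of sharp order, which accounts for published iteration counts that hardly depend on the dimension.
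\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $A\in\mathbb R^{m\times n}$ have linearly independent columns $A_{(1)},\dots,A_{(n)}$ of unit length, with $n\ge2$, and consider the least-squares problem
\begin{equation}\label{ls}
x_*=\arg\min_{x\in\mathbb R^n}\|b-Ax\|^2 .
\end{equation}
A relaxed coordinate descent method for \eqref{ls} has the form
\begin{equation}\label{cd}
x_{k+1}=x_k+\omega_k s_k^{(j_k)}e_{j_k},\qquad s_k=A^T(b-Ax_k),\qquad 0\le\omega_k\le2 .
\end{equation}
Every change of one coordinate that does not increase the objective is of this form. The Gauss-Southwell rule selects $j_k$ so that $|s_k^{(j_k)}|$ is maximal, and with $\omega_k=1$ it gives the greedy coordinate descent (GCD) method. For constant $\omega_k=\omega$, the standard analysis shows that each greedy step multiplies the squared error by at most
\begin{equation}\label{old}
1-\omega(2-\omega)\sigma^2,
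\end{equation}
with $\sigma$ defined in \eqref{sigma}. See Nutini et al.\ \cite{N15,N16} for $\omega=1$. See Griebel and Oswald \cite{GO} and Frommer and Szyld \cite{FS} for general $\omega$, with a spectral lower bound in place of $\sigma^2$. Although over-relaxation goes back to the hand computations of Southwell's school \cite{So}, the bound \eqref{old} is best at $\omega=1$.

GCD is slow when the columns are highly coherent, that is, when $|\langle A_{(i)},A_{(j)}\rangle|\ge1-\eps$ for all $i,j$ and $\eps$ is small. Building on Needell and Ward \cite{NW}, Jin and Li \cite{JL} treated this case by orthogonalizing two columns in each step. Their greedy double subspaces coordinate descent (GDSCD) method halves the error in $O(\eps\sigma^{-2})$ steps. They compared it with the two-step Gauss-Seidel (2SGS) method of Liu, Jiang and Gu \cite{LJG}, which updates the two coordinates with the largest residuals simultaneously and does not orthogonalize.

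The tables of \cite{JL} contain an unexplained effect. On coherent matrices 2SGS takes about forty times fewer steps than GCD, although it changes only twice as many coordinates per step. Moreover, its count hardly moves when $n$ grows from $100$ to $500$. On nearly parallel columns a 2SGS step typically overshoots by a factor close to two. This leads to our question: \emph{how much of the gain from orthogonalization can be obtained merely by overshooting?} The answer has three parts.
\begin{itemize}
\item The Gauss-Southwell rule with a suitable constant $\omega$ halves the error in $O(\sigma^{-1}+\eps\sigma^{-2})$ steps (Theorem 1). This equals the GDSCD bound when $\eps\ge\sigma$, and the square root of the GCD count when $\eps\le\sigma$. For $\eps/\sigma\to0$ we find the exact worst-case error curve (Theorem 2).
\item A simple choice between $\omega_k=2$ and $\omega_k=1$ attains the same order without knowledge of $\sigma$. For $\eps/\sigma\to0$ it reduces the error by a factor $o(1)$ in $(\pi/4+o(1))/\sigma$ steps (Theorem 3). No method \eqref{cd} has a smaller worst-case constant, on any such sequence of matrices (Theorem 4).
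\item After a single overshooting step, 2SGS overshoots forever and is accelerated (Theorem 5). On equicorrelated columns its count then drops from $\Theta(n/\eps)$ to $\Theta(n+1/\eps)$ (Corollary 1).
\end{itemize}

To our knowledge, an improvement in order from over-relaxation has not been proved before for the Gauss-Southwell rule. The square-root gain in Young's theory \cite{Yo} concerns cyclic sweeps on consistently ordered matrices, and the optimal stepsizes of Peng and Yin \cite{PY} also concern a cyclic order. Lu, Freund and Mirrokni \cite{LFM} combine greedy steps with an auxiliary momentum sequence, and obtain a bound of order $n/\sqrt{\lambda_{\min}(A^TA)}\ge\sqrt n/\sigma$. Reflections were used for linear inequalities by Motzkin and Schoenberg \cite{MS}, and together with averaging for linear systems by Steinerberger \cite{St} and Shao \cite{Sh}. Our Theorem 3 resembles Grover's search \cite{Gr}, and Theorem 4(i) adapts the hybrid argument that proves its optimality \cite{BBBV,Za}.

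Section 2 fixes the notation. Section 3 contains the methods and their convergence theory. Section 4 compares the theory with the experiments of \cite{JL}, and Section 5 concludes.

\section{Notation and preliminaries}
We write $z^{(i)}$ for the $i$th entry of a vector $z$, $e_j$ for the $j$th coordinate vector, and $\mathbf 1$ for the vector of ones. Put
$$\mu_{ij}=\langle A_{(i)},A_{(j)}\rangle,\qquad \delta=\min_{i\ne j}|\mu_{ij}|,\qquad \Delta=\max_{i\ne j}|\mu_{ij}|,\qquad \eps=1-\delta,$$
and
\begin{equation}\label{sigma}
\sigma=\min\{\|A^Tr\|_\infty:\ r\in\operatorname{range}(A),\ \|r\|=1\},\qquad \tau=\eps/\sigma .
\end{equation}
The letter $v$ denotes a minimizer in \eqref{sigma}. The \emph{error} is the norm of $r_k=A(x_*-x_k)$, which equals $\|x_*-x_k\|_{A^TA}$. We have $s_k=A^Tr_k$, whether or not $Ax=b$ is consistent. Define
$$M_k=\|s_k\|_\infty,\qquad P_k=\sqrt{\|r_k\|^2-M_k^2},\qquad q_k=\sin\theta_k=M_k/\|r_k\|,\quad \theta_k\in(0,\pi/2].$$
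Then $q_k\ge\sigma$ and $P_k\ge(1-q_k)\|r_k\|$. Upper bounds are trivial once $r_k=0$, so we ignore this case. Ties may be broken arbitrarily. A step \eqref{cd} satisfies
\begin{equation}\label{energy}
r_{k+1}=\big(I-\omega_kA_{(j_k)}A_{(j_k)}^T\big)r_k,\qquad
\|r_{k+1}\|^2=\|r_k\|^2-\omega_k(2-\omega_k)\big(s_k^{(j_k)}\big)^2 .
\end{equation}

Changing the sign of a column and of the corresponding unknown does not affect the vectors $r_k$ of any method below. If $\delta>1/2$, we may therefore assume that \emph{all} $\mu_{ij}\ge\delta$. Indeed, choose the signs so that $\mu_{1j}\ge\delta$ for all $j$. Any two columns then make an angle less than $2\pi/3$, which excludes $\mu_{ij}\le-\delta$. For $\delta>1/2$ we also have
\begin{equation}\label{sb}
\lambda_{\min}(A^TA)/n\le\sigma^2\le\eps/(n-1).
\end{equation}
The left inequality holds for every $A$, since $\|s\|_\infty^2\ge\|s\|^2/n$. For the right one, averaging over sign vectors gives
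$$\sigma^{-2}=\max_{\|z\|_\infty\le1}z^T(A^TA)^{-1}z\ge\operatorname{tr}(A^TA)^{-1}.$$
The largest eigenvalue of $A^TA$ is at least $1+(n-1)\delta$. The others therefore have mean at most $\eps$, and the last trace is at least $(n-1)/\eps$. In particular, $\tau<1/2$ implies $\eps\le\tau$ and $\sigma\le\tau$.

\section{The overshooting greedy coordinate descent methods}
We study three methods. The first is the classical greedy successive over-relaxation (GSOR) method.

\begin{algorithm}[H]
\caption{The GSOR method}
\begin{algorithmic}[1]
\Require $A$, $b$, $x_0$, $\omega\in(0,2)$.
\For{$k=0,1,2,\dots$}
\State Select $j$ with $|s_k^{(j)}|=M_k$
\State Update $x_{k+1}=x_k+\omega s_k^{(j)}e_j$
\EndFor
\end{algorithmic}
\end{algorithm}

The second reflects as long as this increases the largest residual noticeably, and projects otherwise.

\begin{algorithm}[H]
\caption{The greedy reflection-projection (GRP) method}
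\begin{algorithmic}[1]
\Require $A$, $b$, $x_0$, $\eps$.
\For{$k=0,1,2,\dots$}
\State Select $j$ with $|s_k^{(j)}|=M_k$
\State Set $\omega_k=2$ if $\|s_k-2s_k^{(j)}A^TA_{(j)}\|_\infty\ge(1+2\eps)M_k$, and $\omega_k=1$ otherwise
\State Update $x_{k+1}=x_k+\omega_k s_k^{(j)}e_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{The 2SGS method \cite{LJG}}
\begin{algorithmic}[1]
\Require $A$, $b$, $x_0$.
\For{$k=0,1,2,\dots$}
\State Select $i$ with $|s_k^{(i)}|=M_k$, and then $j\ne i$ with $|s_k^{(j)}|$ maximal
\State Update $x_{k+1}=x_k+s_k^{(i)}e_i+s_k^{(j)}e_j$
\EndFor
\end{algorithmic}
\end{algorithm}

If $A^TA$ is stored, a step of each method costs $O(n)$ operations, as for GCD.

A single step from $r_0=v$ gains only $O(\sigma^2)$, so the acceleration cannot be seen in a one-step bound. The idea is as follows. With coherent columns, an overshooting step subtracts about $2M_k$ from every entry of $s_k$. The smallest entry then becomes the largest in modulus, and $M_k$ grows by about the spread of the entries. Thus $M_k$ accumulates past residuals, as a momentum variable does. (The spread also governs greedy pair updates under a sum constraint \cite{RM}.) The next lemma makes this precise.

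\head{Lemma 1.} Let $\delta>0$, and choose the column signs so that $s_k^{(j)}=M_k$ and $\mu_{lj}\ge\delta$ for all $l$. Put $\beta=(M_k-\sigma P_k)/\delta$. Then $\beta\ge0$, and some index $l$ satisfies
\begin{equation}\label{small}
s_k^{(l)}\le\beta\mu_{lj}-\sigma P_k .
\end{equation}
Consequently, every step \eqref{cd} with the Gauss-Southwell rule and $\omega_k\delta\ge1$ satisfies
\begin{equation}\label{pump}
M_{k+1}\ge(\omega_k\delta-1)M_k+2\sigma P_k .
\end{equation}

\head{Proof.} We have $\beta\ge0$ because $M_k\ge\sigma\|r_k\|\ge\sigma P_k$. For $\beta'>\beta$ let $r=r_k-\beta'A_{(j)}$. Since $P_k$ is the distance from $r_k$ to the line spanned by $A_{(j)}$, we have $\|A^Tr\|_\infty\ge\sigma\|r\|\ge\sigma P_k$. On the other hand, every entry of $A^Tr$ is at most $M_k-\beta'\delta<\sigma P_k$. Hence some entry is at most $-\sigma P_k$. Letting $\beta'\downarrow\beta$ gives \eqref{small}.

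If $\omega_k\delta\ge1$, then $\omega_kM_k\ge\beta$, and so
$$-s_{k+1}^{(l)}=\omega_kM_k\mu_{lj}-s_k^{(l)}\ge(\omega_kM_k-\beta)\delta+\sigma P_k=(\omega_k\delta-1)M_k+2\sigma P_k .$$
This proves \eqref{pump}.\done

\head{Lemma 2.} Let $\Gamma>0$. Suppose that $0\le u_i\le U$ and $u_{i+1}\ge u_i+2\sigma-\Gamma q_i$ for all $i$. Then
$$\sum_{i<k}q_i^2\ge\Big(\frac{2\sigma}{\Gamma}\Big)^2\Big(k-\frac U\sigma\Big).$$

\head{Proof.} Put $\bar q=2\sigma/\Gamma$. Summing the hypothesis gives $\sum_{i<k}q_i\ge\bar q\,(k-U/(2\sigma))$. Now use $q_i^2\ge2\bar qq_i-\bar q^2$.\done

We begin with the GSOR method.

\head{Theorem 1.} Let $\omega<2$ and $\omega\delta\ge1$. For every $x_0$, the GSOR iterates satisfy
\begin{equation}\label{t1}
\|r_k\|^2\le\exp\left(1-\omega(2-\omega)\Big(\frac{2\sigma}{2-\omega\delta+2\sigma}\Big)^2k\right)\|r_0\|^2 .
\end{equation}
In particular, if $\eps+\sigma\le1/4$ and $\omega=2-2(\eps+\sigma)$, then
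$$\|r_k\|^2\le\exp\Big(1-\frac34\,\frac{\sigma^2}{\eps+\sigma}\,k\Big)\|r_0\|^2 .$$

\head{Proof.} Put $\Gamma=2-\omega\delta+2\sigma$. By \eqref{pump} and $\|r_{i+1}\|\le\|r_i\|$,
$$q_{i+1}\ge(\omega\delta-1)q_i+2\sigma(1-q_i)=q_i+2\sigma-\Gamma q_i .$$
By \eqref{energy}, $\|r_k\|^2\le\exp\big(-\omega(2-\omega)\sum_{i<k}q_i^2\big)\|r_0\|^2$. Apply Lemma 2 with $u_i=q_i$ and $U=1$. The constant term in the exponent is
$$\frac{4\omega(2-\omega)\sigma}{\Gamma^2}\le\frac{8(2-\omega\delta)\sigma}{(2-\omega\delta+2\sigma)^2}\le1,$$
which proves \eqref{t1}. For the particular choice of $\omega$ we have $\omega\ge3/2$, $\omega\delta\ge9/8$ and $\Gamma\le4(\eps+\sigma)$, and the second bound follows.\done

If $\eps+\sigma>1/4$, then $\omega=1$ already gives $O(\sigma^{-1}+\eps\sigma^{-2})$ steps by \eqref{old}. This order is therefore attained for every matrix.

For small $\tau$ the worst case can be found exactly. Given $\alpha>0$, let $\vartheta(t)$ solve
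$$\vartheta'=1-\alpha\sin\vartheta\cos\vartheta,\qquad\vartheta(0)=0,$$
as long as $\vartheta<\pi/2$. If it reaches $\pi/2$, let it stay there. Define
$$F_\alpha(t)=\exp\Big(-\alpha\int_0^t\sin^2\vartheta(u)\,du\Big).$$

\head{Theorem 2.} Consider any sequence of matrices, of arbitrary sizes, together with parameters $\omega$ and step numbers $k$, such that
$$\tau\to0,\qquad\frac{2-\omega}{2\sigma}\to\alpha\in(0,\infty),\qquad2\sigma k\to t\in[0,\infty).$$
Then the GSOR iterates satisfy
$$\sup_{x_0\ne x_*}\frac{\|r_k\|}{\|r_0\|}\longrightarrow F_\alpha(t).$$
Moreover,
\begin{equation}\label{jump}
\lim_{t\to\infty}\frac{-\ln F_\alpha(t)}t=
\begin{cases}\alpha,&\alpha<2,\\[1mm] \frac12\big(\alpha-\sqrt{\alpha^2-4}\big),&\alpha\ge2.\end{cases}
\end{equation}

\head{Proof.} Put $h=2\sigma$. By \eqref{sb}, $h\to0$. Also $\eps=o(h)$, so $2-\omega\delta=\alpha h+o(h)$ and $\omega(2-\omega)=2\alpha h+o(h)$. All error terms below are uniform in the indices $i$ under consideration, and those in the upper bound are also uniform in $x_0$. By \eqref{energy},
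\begin{equation}\label{rho}
\|r_{i+1}\|=\big(1-\alpha hq_i^2+o(h)\big)\|r_i\| .
\end{equation}

\emph{Upper bound.} Dividing \eqref{pump} by \eqref{rho} gives
$$q_{i+1}\ge q_i+hg(q_i)-o(h),\qquad g(q)=\sqrt{1-q^2}-\alpha q(1-q^2).$$
The function $y=\sin\vartheta$ satisfies $y'=g(y)$ for all times, because $g(1)=0$. Since $g$ is continuous on $[0,1]$,
$$y((i+1)h)=y(ih)+hg(y(ih))+o(h).$$
Furthermore, $g(p)-g(q)\le2\alpha(p-q)$ for $0\le q\le p\le1$. Let $d_i=y(ih)-q_i$, so that $d_0<0$. If $d_i<0$, then $d_{i+1}\le O(h)$. If $d_i\ge0$, then $d_{i+1}\le(1+2\alpha h)d_i+o(h)$. Iterating from the last index with $d_i<0$, we obtain
\begin{equation}\label{comp}
q_i\ge y(ih)-o(1)\qquad\text{for } ih\le t+1 .
\end{equation}
Together with \eqref{rho}, this gives $\|r_k\|\le(F_\alpha(t)+o(1))\|r_0\|$.

\emph{Lower bound.} Take $r_0=v$, and put $\rho_i=\|r_i\|$ and $c_i=\langle v,r_i\rangle$. Since $\|A^Tv\|_\infty=\sigma$,
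\begin{equation}\label{cv}
|c_{i+1}-c_i|\le hM_i,\qquad M_i\le\|r_i-c_iv\|+\sigma=\sqrt{\rho_i^2-c_i^2}+\sigma .
\end{equation}
Interpolate $\rho_i$ and $c_i$ linearly between the times $ih$. By \eqref{rho} and \eqref{cv} the interpolants are uniformly Lipschitz. Hence every subsequence has a further subsequence along which they converge uniformly on $[0,t+1]$ to Lipschitz functions $\rho$ and $c$. Here $|c|\le\rho$, and $\rho>0$ by \eqref{rho}. It suffices to show that $\rho=F_\alpha$.

Write $c=\rho\cos\phi$, where $\phi$ is continuous with values in $[0,\pi]$ and $\phi(0)=0$. By \eqref{comp} and \eqref{cv},
$$y(ih)-o(1)\le q_i\le\sin\phi(ih)+o(1).$$
Thus $y\le\sin\phi$. Summing the increments in \eqref{rho} and \eqref{cv} over time intervals and passing to the limit, we find that almost everywhere
\begin{equation}\label{lim}
c'\ge-\rho\sin\phi,\qquad\alpha y^2\le-\rho'/\rho\le\alpha\sin^2\phi .
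\end{equation}

Let $T$ be the first time with $\phi=\pi/2$, and let $T=t+1$ if there is none. On $(0,T)$ we have $0<\vartheta\le\phi<\pi/2$, so $\phi$ is locally Lipschitz there. Differentiating $\cos\phi=c/\rho$ and using \eqref{lim} gives $\phi'\le1-\alpha\sin^2\vartheta\cot\phi$. Hence
$$(\phi-\vartheta)'\le\alpha\sin^2\vartheta\,(\cot\vartheta-\cot\phi)=\alpha\,\frac{\sin\vartheta}{\sin\phi}\,\sin(\phi-\vartheta)\le\alpha(\phi-\vartheta).$$
The function $\phi-\vartheta$ is nonnegative and tends to zero at time zero. By Gronwall's inequality, $\phi=\vartheta$ on $[0,T]$. If $T<t+1$, then $y=1$ after time $T$, which forces $\sin\phi=1$. Thus $\sin\phi=y$ on the whole interval, and \eqref{lim} gives $\rho=F_\alpha$.

\emph{The rate.} If $\alpha<2$, then $\vartheta'\ge1-\alpha/2$ until $\vartheta$ reaches $\pi/2$, so the limit in \eqref{jump} is $\alpha$. If $\alpha\ge2$, then $\vartheta$ increases to the least positive root $\bar\vartheta$ of $\alpha\sin\bar\vartheta\cos\bar\vartheta=1$. The limit is then $\alpha\sin^2\bar\vartheta=\tan\bar\vartheta=\frac12(\alpha-\sqrt{\alpha^2-4})$.\done

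In this limit the best parameters for high accuracy lie just above $2-4\sigma$, where the error decays like $e^{-4\sigma k}$. Just below $2-4\sigma$ it decays only like $e^{-2\sigma k}$. Young's rate curve for cyclic sweeps has a cusp at the optimal parameter, whereas the greedy curve \eqref{jump} has a jump.

We turn to the GRP method. A \emph{round} is a maximal, possibly empty, run of reflections together with the projection that follows it.

\head{Theorem 3.} Let $\delta\ge1/2$. For every $x_0$, the GRP iterates satisfy
\begin{equation}\label{t3}
\|r_k\|^2\le\exp\Big(-\big(k\sigma-\tfrac\pi2\big)\arctan\frac\sigma{2\eps}\Big)\|r_0\|^2 .
\end{equation}
If $\tau\le1/4$, every round has at most $(\pi/4+4\sqrt\tau)/\sigma$ steps and multiplies the error by at most $2\tau$.

\head{Proof.} Suppose that step $k$ is a reflection. It preserves $\|r_k\|$. By the test in Algorithm 2 and by \eqref{pump}, we have $\theta_k<\pi/2$ and
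$$\sin\theta_{k+1}-\sin\theta_k\ge\max\{2\eps\sin\theta_k,\ 2\sigma\cos\theta_k-2\eps\sin\theta_k\}.$$
The mean of the two terms is $\sigma\cos\theta_k$. By concavity of the sine,
\begin{equation}\label{angle}
\theta_{k+1}-\theta_k\ge\max\{\sigma,\ 2\sigma-2\eps\tan\theta_k\}.
\end{equation}
Suppose instead that step $k$ is a projection. Applying \eqref{pump} to the rejected reflection gives $2\sigma\cos\theta_k<4\eps\sin\theta_k$, that is, $\cot\theta_k<2\tau$. The error is multiplied by $\cos\theta_k<2\tau$.

Every round starts at an angle of at least $\sigma$. By \eqref{angle} it is finite, and if it has $L$ steps, its projection occurs at an angle $\theta\ge L\sigma$. Hence $L\le\pi/(2\sigma)$, and the round multiplies the squared error by
$$\cos^2\theta\le e^{-\theta^2}\le\exp\Big(-L\sigma\arctan\frac1{2\tau}\Big).$$
All but at most $\pi/(2\sigma)$ of the first $k$ steps belong to completed rounds. This proves \eqref{t3}.

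Now let $\tau\le1/4$. A reflection with $\theta_k\le\pi/2-\sqrt\tau$ has $\tan\theta_k\le1/\sqrt\tau$, so it increases the angle by at least $2\sigma(1-\sqrt\tau)$. By \eqref{angle}, a round contains at most $\sqrt\tau/\sigma$ other reflections. Using $\sigma\le\tau$, we get
$$\sigma L\le\frac{\pi}{4(1-\sqrt\tau)}+\sqrt\tau+\sigma\le\frac\pi4+4\sqrt\tau ,$$
as claimed.\done

The proof of \eqref{t3} remains valid if $\eps$ is replaced, in the algorithm and in the bound, by any number in $[1-\delta,1/2]$. By the triangle inequality, $1-\delta\le4\max_j(1-|\mu_{1j}|)\le4(1-\delta)$. For $\delta\ge7/8$, one column of $A^TA$ therefore supplies the only parameter.

The following lower bounds hold for each individual matrix.

\head{Theorem 4.} Let $r_0=v$, and apply \eqref{cd} with any choice of indices.
\begin{enumerate}
\item[(i)] For any $\omega_0,\omega_1,\ldots\in[0,2]$, we have $\|r_k\|\ge\cos(2k\arcsin\sigma)$ as long as $2k\arcsin\sigma\le\pi/2$.
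\item[(ii)] For constant $\omega\in(0,2)$, we have $\|r_k\|\ge1-\sigma\sqrt{k\omega/(2-\omega)}$.
\end{enumerate}

\head{Proof.} (i) Fix the indices and parameters that were used, and put $R_j=I-2A_{(j)}A_{(j)}^T$. The matrix in \eqref{energy} is a convex combination of $I$ and $R_{j_k}$. Hence $r_k$ is a convex combination of vectors $Qr_0$, where $Q$ is a subproduct of $R_{j_{k-1}}\cdots R_{j_0}$.

For any unit vector $r_0$, the angle between $r_0$ and $R_jr_0$ is $2\arcsin|\langle A_{(j)},r_0\rangle|$. Orthogonal maps preserve angles, so the triangle inequality on the sphere bounds the angle between $r_0$ and $Qr_0$ by
$$\Phi=2\sum_{i<k}\arcsin|\langle A_{(j_i)},r_0\rangle| .$$
Therefore
\begin{equation}\label{hybrid}
\|r_k\|\ge\langle r_0,r_k\rangle\ge\cos\Phi\qquad\text{if }\Phi\le\pi .
\end{equation}
For $r_0=v$ we have $\Phi\le2k\arcsin\sigma$.

(ii) We have $\langle v,r_k\rangle\ge1-\omega\sigma\sum_{i<k}|s_i^{(j_i)}|$. By \eqref{energy}, $\omega(2-\omega)\sum_{i<k}(s_i^{(j_i)})^2\le1$. The Cauchy-Schwarz inequality completes the proof.\done

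Part (i) shows that the constant $\pi/4$ in Theorem 3 is optimal. Part (ii) shows that GCD needs at least $1/(4\sigma^2)$ steps to halve the error from $v$. The acceleration in Theorem 1 is thus a gain over the actual worst case of GCD on the same matrix. Note also that GSOR started at $r_0=A_{(1)}$ has $\|r_k\|=|\omega-1|^k$. Together with (ii), this shows that the halving time given by \eqref{t1} is sharp up to an absolute factor whenever $\eps\le\max\{\sigma,2-\omega\}$.

Finally we consider the 2SGS method. Call step $k$ \emph{aligned} if its indices satisfy $\mu_{ij}s_k^{(i)}s_k^{(j)}\ge0$. In that case the two corrections to $r_k$ reinforce each other.

\head{Theorem 5.} Let $n\ge3$ and $\delta>1/2$. The 2SGS iterates have the following properties.
\begin{enumerate}
\item[(i)] A step that is not aligned satisfies $\|r_{k+1}\|^2\le(1-\sigma^2)\|r_k\|^2$.
\item[(ii)] If step $k_0$ is aligned, then all later steps are aligned, and
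$$\|r_{k_0+k}\|^2\le\frac32\exp\left(-(1-\Delta^2)\Big(\frac{2\sigma}{5\eps+2\sigma}\Big)^2k\right)\|r_{k_0}\|^2 .$$
\item[(iii)] For every $x_0$, we have $\|r_k\|\ge\delta^kM_0\ge\sigma\delta^k\|r_0\|$.
\item[(iv)] Step $0$ is aligned if $x_0$ is the result of one greedy reflection. If $x_*-x_0$ is a standard Gaussian vector, step $0$ is aligned with probability at least $1-\eps\big(1+\sqrt{2\ln(2n/\eps)}\big)$.
\end{enumerate}

\head{Proof.} Assume that all $\mu_{ij}\ge\delta$. Expanding $r_{k+1}=r_k-s_k^{(i)}A_{(i)}-s_k^{(j)}A_{(j)}$ gives
\begin{equation}\label{e2}
\|r_k\|^2-\|r_{k+1}\|^2=\big(s_k^{(i)}\big)^2+\big(s_k^{(j)}\big)^2-2\mu_{ij}s_k^{(i)}s_k^{(j)}\ge(1-\Delta^2)M_k^2 .
\end{equation}
If the step is not aligned, the middle expression is at least $M_k^2$, which proves (i). In every step $s_{k+1}^{(j)}=-\mu_{ij}s_k^{(i)}$, so $M_{k+1}\ge\delta M_k$. This proves (iii).

(ii) Let step $k$ be aligned. Replacing $r_k$ by $-r_k$ if necessary, we have $s_k^{(i)}=M_k$ and $s_k^{(j)}=N\ge0$. Let $S_k$ be the sum of the two largest moduli of the entries of $s_k$, so that $S_k=M_k+N$. Then $s_{k+1}^{(i)}=-\mu_{ij}N\le0$, and for $l\ne i$,
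\begin{equation}\label{sign}
s_{k+1}^{(l)}\le s_k^{(l)}-\delta S_k\le(1-2\delta)N\le0 .
\end{equation}
All entries of $s_{k+1}$ are nonpositive, so step $k+1$ is aligned.

By \eqref{small}, applied with the maximal index $i$, the smallest entry of $s_k$ is at most $\beta-\sigma P_k\le M_k/\delta-2\sigma P_k$. Since $n\ge3$ and the entries $i$ and $j$ are the two largest, the smallest is attained at some $l\notin\{i,j\}$. The first inequality in \eqref{sign} now gives
\begin{align*}
S_{k+1}\ge-s_{k+1}^{(l)}-s_{k+1}^{(j)}&\ge\delta S_k-M_k/\delta+2\sigma P_k+\delta M_k\\
&\ge S_k-5\eps M_k+2\sigma P_k .
\end{align*}
In the last line we used $S_k\le2M_k$ and $1/\delta-\delta\le3\eps$. Hence $u_k=S_k/\|r_k\|\in[0,2]$ satisfies
$$u_{k+1}\ge u_k+2\sigma-(5\eps+2\sigma)q_k\qquad\text{for }k\ge k_0 .$$
Apply Lemma 2, starting from $k_0$, with $U=2$ and $\Gamma=5\eps+2\sigma$, and combine it with \eqref{e2}. The constant term in the exponent is
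$$\frac{8(1-\Delta^2)\sigma}{\Gamma^2}\le\frac{16\eps\sigma}{40\eps\sigma}<\ln\frac32 .$$

(iv) After a reflection with $s^{(j)}=\|s\|_\infty=M$, every entry of the new residual is at most $(1-2\delta)M<0$. The case $s^{(j)}=-M$ is symmetric.

For Gaussian $z=x_*-x_0$, write $s_0^{(l)}=\mathbf 1^Tz-Z_l$ with $Z_l=\sum_i(1-\mu_{li})z^{(i)}$. Here $\mathbf 1^Tz$ has variance $n$, and $Z_l$ has variance at most $\eps^2n$. Put $\xi=\sqrt{2\ln(2n/\eps)}$. The event $\max_l|Z_l|>\xi\eps\sqrt n$ has probability at most $2ne^{-\xi^2/2}=\eps$. The event $|\mathbf 1^Tz|\le\xi\eps\sqrt n$ has probability at most $\xi\eps$. Outside these events all entries of $s_0$ have the same sign.\done

By (ii) and (iii), the asymptotic convergence factor of an aligned run lies between $\delta$ and
$$\exp\Big(-\frac{1-\Delta^2}{2(1+5\tau/2)^2}\Big).$$
If $\tau\to0$ and $(1-\Delta)/\eps\to1$, this factor is $1-(1+o(1))\eps$. To first order it is then the coherence itself, whatever the dimension.

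\section{Comparison with numerical experiments}
The test matrices of \cite{JL} have independent entries, uniformly distributed on $[c,1]$, and are then column normalized. For fixed $n$ and $m\to\infty$, the law of large numbers shows that their Gram matrices tend to the equicorrelated matrix
\begin{equation}\label{equi}
A^TA=(1-\eps)\mathbf 1\mathbf 1^T+\eps I
\end{equation}
with $\eps=\eps_c=(1-c)^2/(4(1+c+c^2))$. For this model the orders can be determined completely.

\head{Corollary 1.} Suppose that \eqref{equi} holds, with $n\ge4$ even and $0<\eps<1/2$. The worst-case number of steps needed to halve the error is as follows, with absolute implied constants.
\begin{center}
\begin{tabular}{ll}
\toprule
GCD; 2SGS with an arbitrary start & $\Theta(n/\eps)$\\
2SGS with an aligned first step & $\Theta(n+1/\eps)$\\
GSOR with the best $\omega$; GRP; the best method \eqref{cd} & $\Theta(n+\sqrt{n/\eps})$\\
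Any method \eqref{cd} whose indices are fixed in advance & $\Omega(n/\sqrt\eps)$\\
GDSCD & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{center}

\head{Proof.} Let $z\in\{\pm1\}^n$ satisfy $\mathbf 1^Tz=0$. Then $A^TAz=\eps z$ and $\|Az\|^2=\eps n$. Since $\lambda_{\min}(A^TA)=\eps$, \eqref{sigma} and \eqref{sb} give $\sigma^2=\eps/n$. The upper bounds follow from \eqref{old} and Theorems 1, 3 and 5. For GDSCD we use \cite[Theorem 1]{JL}, by which each step after the first multiplies the squared error by at most $1-\sigma^2/(1-\delta^2)$.

For the lower bounds, first take $x_*-x_0=z+\gamma\mathbf 1$ with small $\gamma>0$. The first 2SGS step from this point is aligned. A method that changes at most two coordinates per step has $\|r_k\|^2\ge\eps(1-\gamma)^2(n-2k)$, while $\|r_0\|^2\to\eps n$ as $\gamma\to0$. So every method in the table needs at least $n/3$ steps.

Theorem 4 gives $\Omega(\sqrt{n/\eps})$ for all methods \eqref{cd}, and $\Omega(n/\eps)$ for GCD. From $r_0=A_{(1)}$ the first 2SGS step is aligned, and Theorem 5(iii) gives $\Omega(1/\eps)$.

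For 2SGS with an arbitrary start, take $x_*-x_0=(w,-w)$ with $w\in[1,\sqrt2]^{n/2}$. Choose $w$ so that no quotient $w^{(i)}/w^{(j)}$ with $i\ne j$ is an integer power of $\delta$. Then $s_0=\eps(w,-w)$. By induction, each step preserves this form and multiplies the largest entry of $w$ by $\delta$. By the identity in \eqref{e2}, each step decreases $\|r_k\|^2$ by at most $8\eps^2$. Since $\|r_0\|^2\ge\eps n$, we obtain $\Omega(n/\eps)$.

Finally, let the indices be fixed in advance. Some two indices $i\ne j$ occur at most $2k/n$ times in total during the first $k$ steps. The unit vector $r_0=(A_{(i)}-A_{(j)})/\sqrt{2\eps}$ has inner products $\pm\sqrt{\eps/2}$ with these two columns and is orthogonal to the others. Thus $\Phi\le(2k/n)\pi\sqrt{\eps/2}$ in \eqref{hybrid}. Halving the error requires $\Phi\ge\pi/3$, and so $k\ge n/(3\sqrt{2\eps})$.\done

Table 1 rescales the iteration counts (IT) reported in Tables 1 and 2 of \cite{JL}; we have run no new experiments. Those runs use $x_0=0$ and a Gaussian $x_*$, so Theorem 5(iv) makes the first 2SGS step aligned with high probability. They also have $n\le2.1/\eps_c$, so that $n+1/\eps_c$ is of order $1/\eps_c$.

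\begin{table}[H]
\centering
\caption{Iteration counts from \cite{JL}, divided by the orders in Corollary 1. A dash means that the iteration limit was reached.}
\begin{tabular}{llcccc}
\toprule
&&$c=0.8$&$c=0.85$&$c=0.9$&$c=0.95$\\
\midrule
GCD, $\mathrm{IT}\cdot\eps_c/n$&$500\times100$&3.8&4.3&--&--\\
2SGS, $\mathrm{IT}\cdot\eps_c$&$500\times100$&9.3&9.3&8.1&8.9\\
&$5000\times500$&11.0&8.2&10.2&8.6\\
GDSCD, $\mathrm{IT}/n$&$500\times100$&3.8&3.9&3.8&3.9\\
&$5000\times500$&4.1&4.1&4.1&4.1\\
\bottomrule
\end{tabular}
\end{table}

The raw 2SGS counts range from $2262$ to $40647$, while the rescaled ones stay between $8$ and $11$. The comparison concerns orders only, since the test matrices satisfy \eqref{equi} only approximately and the runs were stopped on the Euclidean error.

\section{Conclusions}
On coherent columns, the largest residual of an overshooting greedy method acts as a momentum variable. Over-relaxation alone recovers the $O(\eps\sigma^{-2})$ bound of the orthogonalized method when $\eps\ge\sigma$. When $\eps\le\sigma$ it gives order $\sigma^{-1}$, and no descent method with one active column does better in the worst case on any such matrix. The same mechanism accounts for the speed of the 2SGS method. Our argument needs every pair of columns to be coherent, and we do not know whether it extends to several coherent groups of columns.

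\end{document}
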